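# The Exact Price of Drift in Online Learning: Work Functions and Dynamic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning with curved losses against a comparator that moves along a path of length $P$. The minimax dynamic regret over $T$ rounds is known to scale as $T^{1/3}P^{2/3}$ up to logarithmic factors. We determine it together with its leading constant. For the loss $\frac12(y-x)^2$ with $|y|\le1$, and every $P=o(T)$, it equals
$$(1+o(1))\Big[\tfrac12\log T+\tfrac32\big(\rho^2\,T P^2\big)^{1/3}\Big],\qquad\text{where }\rho=1.19967\ldots\text{ solves }\rho\tanh\rho=1 .$$
One deterministic, proper, polynomial-time algorithm attains this value without knowing $P$. After rescaling, the same formula holds for strongly convex losses on a box in any dimension. It also holds for the logarithmic loss of any regular one-parameter family on a finite alphabet. In the proof, we find an asymptotically optimal competitive policy and place it in a convex class over which regret can be minimized.

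## 1 Introduction

There are two standard ways to judge an online learner in a changing environment. The first is dynamic regret. The learner is compared with the best sequence of decisions whose total movement is at most $P$. For square and strongly convex losses, Baby and Wang [3, 4] showed that the optimal rate is $T^{1/3}P^{2/3}$, up to logarithmic factors.

The second is competitive analysis. Here the offline optimum may move as it likes, but pays a price $\lambda$ per unit of distance. The basic tool is the work function, which records the cheapest way for the offline player to end at each point.

For a fixed comparator, minimax regret has long been known with its exact leading constant [1, 15, 18]. To our knowledge, no such constant was known for a path-length budget, even for the square loss on an interval. The usual analyses cut time into pieces and pay a static regret on each, and this does not preserve constants.

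Goel, Agarwal, Singh and Hazan [10] found a way to pass an exact constant from competitive analysis to a regret minimizer. In linear-quadratic control, they showed that the policy with the best competitive ratio nearly belongs to a convex class that can be learned online. A learner for that class then inherits the best ratio, even if it lacks the information needed to construct the policy. Our argument has a similar outline for dynamic regret, where the missing information is $P$.

The policy in [10] is linear and comes from a Riccati equation. With a norm as the movement cost, the policy has to be found first, and this is our main technical step. We give a potential that weights each point by both the value and the slope of the work function. Moves of the offline player never increase this potential. As a function of the next outcome, it is dominated by a mixture of constant forecasts, which is the convex class on which Vovk's aggregating algorithm operates. The resulting policy loses $\rho^2/(2\lambda^2)$ per round to the offline optimum. A second use of the potential shows that the constant $\rho$ cannot be improved.

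Aggregating over $\lambda$ gives the exact dynamic regret for the square loss. The same argument covers strongly convex losses, and it extends the leading term of Rissanen's formula for stochastic complexity to a drifting parameter.

### 1.1 Related work

**Dynamic regret.** Path-length bounds go back to Zinkevich [24]. For strongly convex losses on a box, with path length measured in $\ell_1$, Baby and Wang [4] give a proper algorithm with regret $\tilde O(d^{1/3}T^{1/3}P^{2/3}\vee d)$. This matches the lower bound of [3] up to logarithmic factors. We work in their setting and use their reduction to coordinatewise square losses. Later papers simplify the analysis through mixability [23] and improve the dependence on dimension for strongly convex [21] and exp-concave [13] losses. All of these results hold up to constant and logarithmic factors.

**Exact minimax regret.** Koolen, Malek, Bartlett and Abbasi-Yadkori [12] study the minimax strategy for a square-loss game in which the comparator pays for its *squared* increments. That problem is quadratic and leads to linear predictions. For Gaussian logarithmic loss, Mourtada [14] expresses the minimax regret against a convex set through its intrinsic volumes. These volumes are known for monotone paths [8] and Lipschitz paths [11]. For the full total-variation ball, [11] computes the first one. Our lower bound estimates the same Gaussian functional by a different method.

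**Competitive analysis and regret.** Work functions originate in metrical task systems [6]. Algorithms that combine competitive and regret guarantees appear in [2, 5, 7, 22]. Sellke [16] obtains a competitive algorithm from an integral functional of the work function. The recursion we use to maintain the work function is the dynamic program for the fused lasso [20]. Our upper bound resembles [10] in the outline of the proof.

## 2 Preliminaries

Fix $r>0$, let $X=[-r,r]$, and let the horizon $T$ be known. In round $t$ the learner predicts $x_t$, sees an outcome $y_t\in[-1,1]$, and pays $\ell_{y_t}(x_t)$, where
$$\ell_y(x)=\tfrac12(y-x)^2 .$$
The total cost of a learner $\mathcal A$ is $J_T(\mathcal A)=\sum_t\ell_{y_t}(x_t)$. The learner is *proper* if $x_t\in X$ always. Logarithms are natural, and $\rho$ is the positive root of $\rho\tanh\rho=1$.

### 2.1 Policy classes

A *comparator* is a sequence $u\in X^T$. Its cost is $J_T(u)=\sum_t\ell_{y_t}(u_t)$, and its path length is $\operatorname{len}(u)=\sum_{t=2}^T|u_t-u_{t-1}|$. Our policies are built from the following convex class.

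**Definition 1.** A *mixture* is a nonzero finite positive measure $\nu$ on $\mathbb R$ with compact support. Its mass is $|\nu|$. Its *forecast* $z(\nu)$ is the point of $[-1,1]$ nearest to
$$\frac12\log\frac{\int e^{-\ell_1(v)}\,d\nu(v)}{\int e^{-\ell_{-1}(v)}\,d\nu(v)} .$$

### 2.2 Performance measures

**Competitive overhead.** For a price $\lambda>0$, the offline optimum is
$$OPT_\lambda=\min_{u\in X^T}\big[J_T(u)+\lambda\operatorname{len}(u)\big].$$
The overhead of $\mathcal A$ is $J_T(\mathcal A)-OPT_\lambda$. The learner is not charged for moving.

**Dynamic regret.** For a budget $P\ge0$, the dynamic regret is $J_T(\mathcal A)-\min_{\operatorname{len}(u)\le P}J_T(u)$. We write $R^*(T,P)$ for its minimax value. Our answer is expressed through
$$\Lambda(T,P)=\tfrac12\log T+\tfrac32(\rho^2TP^2)^{1/3}.$$

The two measures are linked by the AM–GM inequality: for all $\kappa,\lambda>0$,
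$$\tfrac32(\kappa^2TP^2)^{1/3}\le\lambda P+\frac{\kappa^2T}{2\lambda^2},\qquad\text{with equality when }P=\kappa^2T/\lambda^3. \tag{1}$$

### 2.3 The competitive policy

Fix $\lambda>0$, and put $\theta=\rho/\lambda$ and $c=\theta\sinh\rho$. For a Lipschitz function $V$ on $X$, let
$$(\Gamma V)(u)=\min_{v\in X}\big[V(v)+\lambda|u-v|\big].$$
The work function is defined by $W_0=0$ and $W_t=\Gamma(W_{t-1}+\ell_{y_t})$. By induction, $W_t(u)$ is the least offline cost of serving $t$ rounds and then moving to $u$. In particular $\min_XW_T=OPT_\lambda$.

We use the potential
$$\Psi(W)=\int_X e^{-W(u)}\cosh\big(\theta W'(u)\big)\,du+c\,e^{-W(-r)}+c\,e^{-W(r)}. \tag{2}$$

**Definition 2.** For Lipschitz $W$, let $\nu_W$ be the mixture defined by
$$\int g\,d\nu_W=\frac12\sum_{s=\pm1}\int_X e^{-W(u)-s\theta W'(u)}\,g(u+s\theta)\,du+c\sum_{u=\pm r}e^{-W(u)}g(u)$$
for continuous $g$. In round $t$, the *competitive policy* $\pi_\lambda$ predicts $z(\nu_{W_{t-1}})$.

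### 2.4 Low-regret algorithms

We use Vovk's aggregating algorithm [19] in the following form. Appendix B contains a short proof.

**Lemma 3 (Vovk).**

1. For every mixture $\nu$ and $y\in[-1,1]$, we have $\int e^{-\ell_y(v)}d\nu(v)\le|\nu|\,e^{-\ell_y(z(\nu))}$.
2. Given policies $\pi^1,\dots,\pi^N$ and positive weights with $\sum_jw_j\le1$, there is a learner $\mathcal B$ that predicts in $[-1,1]$ and satisfies $J_T(\mathcal B)\le J_T(\pi^j)+\log(1/w_j)$ for every $j$ and every outcome sequence.

## 3 Statement of results

### 3.1 Main Result

The first theorem puts the competitive policy within reach of Lemma 3. After any outcome, the new potential is bounded by a mixture whose mass is only slightly larger than the old potential.

**Theorem 4 (The competitive potential is dominated by a mixture).** Let $\lambda>0$. For every Lipschitz $W$ on $X$ we have $|\nu_W|=\Psi(W)$, and for every $y\in\mathbb R$,
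$$\Psi\big(\Gamma(W+\ell_y)\big)\le e^{\theta^2/2}\int e^{-\ell_y(v)}\,d\nu_W(v). \tag{3}$$
Consequently, on every outcome sequence in $[-1,1]^T$,
$$J_T(\pi_\lambda)\le OPT_\lambda+\frac{\rho^2T}{2\lambda^2}+\log\Big(1+\frac{r\lambda}{\rho}\Big). \tag{4}$$

Section 4 contains the proof. As in [10], a limited memory suffices. Restarting $\pi_\lambda$ every $H$ rounds only multiplies the last term of (4) by $\lceil T/H\rceil$, because the offline optima of the windows sum to at most $OPT_\lambda$.

### 3.2 Exact Dynamic Regret for the Square Loss

The right price $\lambda$ depends on the unknown path length. Minimizing regret over $O(\sqrt T)$ competitive policies removes this dependence and keeps the constant.

**Theorem 5 (Upper bound, unknown path length).** There is a deterministic proper learner $\mathcal A$, depending only on $r$ and $T$, with both of the following guarantees on every outcome sequence.

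1. *(Dynamic regret.)* For every $u\in X^T$, with $P=\operatorname{len}(u)$ and $a=(\rho\sqrt T\,P)^{1/3}$,
$$J_T(\mathcal A)-J_T(u)\le\Lambda(T,P)+\log\big((1+r)(1+a)\big)+3. \tag{5}$$
2. *(Competitive overhead.)* For every $\lambda>0$,
$$J_T(\mathcal A)\le OPT_\lambda+\frac{\rho^2T}{2\lambda^2}+\log T+2\log(1+r)+4 .$$

Each round takes $O((1+r)T^{3/2})$ arithmetic operations and evaluations of $\exp$, $\log$, $\operatorname{erf}$ and square roots.

**Theorem 6 (Lower bound).** For every $r>0$ and $\varepsilon\in(0,1)$ there are $\delta>0$ and $T_0$ with the following property. For all $T\ge T_0$ and $0\le P\le\delta T$, there is a distribution on $[-1,1]^T$ under which every learner has expected dynamic regret at least $(1-\varepsilon)\Lambda(T,P)$. The learner may be randomized and improper, and may know $P$.

**Corollary 7.** Fix $r>0$. If $T\to\infty$ and $P/T\to0$, then
$$R^*(T,P)=(1+o(1))\,\Lambda(T,P).$$
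If $T\to\infty$ and $\lambda\to\infty$, every learner has worst-case overhead at least $(1-o(1))\rho^2T/(2\lambda^2)$.

For the loss $(y-x)^2$ with $|y|\le B$, the leading terms read $B^2\log T+3(\rho^2B^4TP^2)^{1/3}$, and $3\rho^{2/3}\approx3.387$.

### 3.3 Exact Dynamic Regret for Strongly Convex and Logarithmic Losses

Consider online convex optimization on the box $[-D/2,D/2]^d$, with path length measured in $\ell_1$. Each loss $f_t$ is differentiable and $\mu$-strongly convex in the Euclidean norm, and $\|\nabla f_t\|_\infty\le G$ on the box. Such losses exist only if $G\ge\mu D/2$. We assume that
$$\sigma=G-\mu D/2>0 .$$

**Theorem 8 (Strongly convex losses).** Fix $d,D,G,\mu$. If $T\to\infty$ and $P/T\to0$, the minimax dynamic regret is
$$(1+o(1))\left[\frac{d\sigma^2}{2\mu}\log T+\frac32\Big(\frac{\rho^2\sigma^4\,d\,TP^2}{\mu}\Big)^{1/3}\right].$$
It is attained by a deterministic proper polynomial-time algorithm that uses one gradient per round and does not know $P$.

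Next let $(q_u)_{u\in X}$ be distributions on a finite alphabet, with each $q_u(y)$ positive and twice continuously differentiable in $u$. Assume that the Fisher information equals $1$ at every $u$, so that $\operatorname{len}(u)$ is length in the Fisher metric. Any smooth family with positive Fisher information can be parametrized in this way. In each round the learner announces an arbitrary distribution $\hat q_t$ and pays $-\log\hat q_t(y_t)$. The comparator pays $-\log q_{u_t}(y_t)$.

**Theorem 9 (Logarithmic loss).** For every such family, if $T\to\infty$ and $P/T\to0$, the minimax dynamic regret is $(1+o(1))\Lambda(T,P)$. It is attained by a learner that does not know $P$.

## 4 Proof of Theorem 4

The function $\cosh(s)/s$ decreases on $(0,\rho]$ and increases afterwards. Its minimum is $\cosh(\rho)/\rho=\sinh\rho$. Therefore
$$h(p):=\cosh(\theta p)-c|p|\ \ge\ 0,\qquad h(\pm\lambda)=0. \tag{6}$$
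This tangency is the source of the constant $\rho$. We first use it to show that offline movement does not increase the potential.

**Lemma 10.** Every Lipschitz $V$ on $X$ satisfies $\Psi(\Gamma V)\le\Psi(V)$ and $\Psi(V)\ge2c\,e^{-\min V}$.

*Proof.* For a positive Lipschitz function $f$ on $X$, let $\operatorname{var}(f)=f(-r)+\int_X|f'|+f(r)$. This is the total variation of $f$ extended by zero outside $X$. By the coarea formula,
$$\operatorname{var}(f)=2\int_0^\infty\#\{\text{connected components of }\{f>s\}\}\,ds .$$
By (2) and the definition of $h$,
$$\Psi(V)=c\operatorname{var}(e^{-V})+\int_Xe^{-V}h(V'). \tag{7}$$
The second claim follows, since $h\ge0$ and $\operatorname{var}(f)\ge2\max f$.

Let $U=\Gamma V$. Then $U$ is $\lambda$-Lipschitz and $U\le V$. We compare the two terms of (7) separately.

Let $u$ be an interior point where both functions are differentiable. If $U(u)=V(u)$, then $u$ minimizes $V-U$, so $U'(u)=V'(u)$. If $U(u)<V(u)$, the minimum defining $U(u)$ is attained at some $v\ne u$. Then $U$ decreases at rate $\lambda$ from $u$ towards $v$, so $|U'(u)|=\lambda$ and $h(U'(u))=0$. In both cases $e^{-U}h(U')\le e^{-V}h(V')$ at $u$. Hence the integral term does not increase.

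Now fix a level $\alpha$. We have $\{V<\alpha\}\subseteq\{U<\alpha\}$. Suppose $U(u)<\alpha$, and let $v$ attain the minimum defining $U(u)$. Then $V(v)<\alpha$, and the segment from $u$ to $v$ lies in $\{U<\alpha\}$. So every component of $\{U<\alpha\}$ contains a component of $\{V<\alpha\}$. The coarea formula gives $\operatorname{var}(e^{-U})\le\operatorname{var}(e^{-V})$. ∎

We now prove (3). Taking $g=1$ in Definition 2 gives $|\nu_W|=\Psi(W)$. Writing $\cosh$ as an average of two exponentials, we have
$$\Psi(W+\ell_y)=\frac12\sum_{s=\pm1}\int_Xe^{-W-s\theta W'}\,e^{-\ell_y-s\theta\ell_y'}\,du+c\sum_{u=\pm r}e^{-W(u)}e^{-\ell_y(u)}. \tag{8}$$
Since $\ell_y'(u)=u-y$, completing the square gives
$$\ell_y(u)+s\theta\,\ell_y'(u)=\ell_y(u+s\theta)-\theta^2/2 .$$
Substitute this in (8), and multiply the two boundary terms by $e^{\theta^2/2}\ge1$. We obtain $\Psi(W+\ell_y)\le e^{\theta^2/2}\int e^{-\ell_y}d\nu_W$. Lemma 10 then gives (3).

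Let $z_t$ be the prediction of $\pi_\lambda$. By (3) and part 1 of Lemma 3,
$$\Psi(W_t)\le e^{\theta^2/2}\,e^{-\ell_{y_t}(z_t)}\,\Psi(W_{t-1}).$$
We have $\Psi(W_0)=2r+2c$, and Lemma 10 gives $\Psi(W_T)\ge2c\,e^{-OPT_\lambda}$. Multiplying over all rounds and taking logarithms yields
$$J_T(\pi_\lambda)\le OPT_\lambda+T\theta^2/2+\log(1+r/c).$$
Since $\sinh\rho>1$, we have $c\ge\theta=\rho/\lambda$, and (4) follows. ∎

## 5 Conclusions, Open Problems and Limitations

We have determined the minimax dynamic regret to first order for every sublinear path length. One constant governs the square loss, strongly convex losses on a box, and one-parameter logarithmic loss. It comes from a competitive policy, and regret minimization carries it over to unknown path length.

In dimension above one, our result uses the product structure of the box and of the $\ell_1$ norm. The constant for Euclidean path length remains open, as do the constants for higher-order variation. When $P$ is proportional to $T$, the upper bound (5) still holds, but we do not claim that it is tight. The lower bound gives no rate for its $o(1)$ term, and we make no claim about running time for the logarithmic loss.

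## A Appendix Layout

Appendix B proves Lemma 3, and Appendix C proves Theorem 5. Appendix D proves Theorem 6 and Corollary 7. Appendices E and F prove Theorems 8 and 9.

## B Proof of Lemma 3

Normalize $|\nu|=1$. Let $z=z(\nu)$ and $m(y)=\int e^{yv-v^2/2}d\nu(v)$. Part 1 says that $m(y)\le e^{yz-z^2/2}$ on $[-1,1]$. Since $\log m$ is convex, it suffices to check $y=\pm1$. Let $z_0=\frac12\log(m(1)/m(-1))$, so that $z$ is $z_0$ clipped to $[-1,1]$.

Suppose $|z_0|\le1$, and let $\zeta$ be a random sign with mean $z=z_0$. Hoeffding's lemma gives
$$\mathbb E\,e^{(v-z)\zeta}\le e^{(v-z)z+(v-z)^2/2}=e^{(v^2-z^2)/2}.$$
Multiplying by $e^{-v^2/2}$ and integrating gives $\mathbb E[e^{-z\zeta}m(\zeta)]\le e^{-z^2/2}$. The two values $e^{-z}m(1)$ and $e^{z}m(-1)$ are equal, so both are at most $e^{-z^2/2}$.

Suppose $z_0>1$, so that $z=1$. Then $m(1)\le e^{1/2}$ because $v-v^2/2\le\frac12$. Also $m(-1)=e^{-2z_0}m(1)\le e^{-3/2}$. These are the required bounds. The case $z_0<-1$ is symmetric.

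For part 2, let $\nu_t$ put mass $w_je^{-J_{t-1}(\pi^j)}$ on the round-$t$ prediction of $\pi^j$, and let $\mathcal B$ predict $z(\nu_t)$. Applying part 1 in each round gives $\sum_jw_je^{-J_T(\pi^j)}\le e^{-J_T(\mathcal B)}$. ∎

## C Proofs for unknown path length

*Proof of Theorem 5.* Let $N=\lceil(1+r)\sqrt T\rceil$. For $1\le j\le N$, set
$$\lambda_j=\frac{\rho\sqrt T}{j},\qquad w_j=\frac1{j(j+1)} .$$
Let $\mathcal B$ aggregate the policies $\pi_{\lambda_j}$ as in Lemma 3.

**The regret of $\mathcal B$.** Fix $u\in X^T$. We have $\lambda_jP=a^3/j$, so (4) gives, for every $j\le N$,
$$J_T(\mathcal B)-J_T(u)\le\frac{a^3}{j}+\frac{j^2}{2}+\log\big(j+r\sqrt T\big)+\log(j+1). \tag{9}$$
Since $P\le2rT$, we have $a\le(2\rho r)^{1/3}\sqrt T\le(1+r)\sqrt T$. So we may take $j=\max\{1,\lceil a\rceil\}$, which satisfies $a\le j\le a+1$. Then
$$\frac{a^3}{j}+\frac{j^2}{2}-\frac32a^2=\frac{(j-a)^2(j+2a)}{2j}\le\frac32 .$$
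Also $j+r\sqrt T\le2(1+r)\sqrt T$ and $j+1\le2(1+a)$. Because $a^2=(\rho^2TP^2)^{1/3}$ and $\frac32+2\log2<3$, the learner $\mathcal B$ satisfies (5).

**Making the learner proper.** When $\mathcal B$ predicts $z_t$, the learner $\mathcal A$ predicts the nearest point $x_t\in X$. It then gives $\mathcal B$ the outcome
$$\tilde y_t=\begin{cases}\min\{y_t,r\}&\text{if }z_t>r,\\ \max\{y_t,-r\}&\text{if }z_t<-r,\\ y_t&\text{otherwise,}\end{cases}$$
which lies in $[-1,1]$. We claim that for every $v\in X$,
$$\ell_{y_t}(x_t)-\ell_{y_t}(v)\ \le\ \ell_{\tilde y_t}(x_t)-\ell_{\tilde y_t}(v)\ \le\ \ell_{\tilde y_t}(z_t)-\ell_{\tilde y_t}(v).$$
This is trivial if $z_t\in X$. Suppose $z_t>r$. The first inequality holds because $\ell_y(r)-\ell_y(v)=(r-v)(\frac{r+v}2-y)$ is nonincreasing in $y$. The second holds because $\tilde y_t\le x_t<z_t$. The case $z_t<-r$ is symmetric.

Take $v=u_t$, sum over $t$, and apply the bound for $\mathcal B$ on the sequence $\tilde y$. This proves part 1. For part 2, apply (5) to the minimizer in $OPT_\lambda$, and use (1) and $1+a\le2(1+r)\sqrt T$.

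**Running time.** Each $W_t$ is convex and piecewise quadratic. On a convex function, $\Gamma$ replaces the parts with slope below $-\lambda$ or above $\lambda$ by two affine pieces. So $W_t$ has at most $2t+1$ pieces and is updated in $O(t)$ operations. On each piece, the integrals defining $z(\nu_{W_t})$ are integrals of the exponential of a concave quadratic, and have closed forms in $\exp$ and $\operatorname{erf}$. Multiplying by $N$ gives the stated cost. ∎

## D Proof of the lower bound

We first find the constant in a Gaussian problem, and then transfer it to bounded outcomes.

### D.1 The Gaussian problem

For $v\in\mathbb R^n$, let $\operatorname{len}_0(v)=|v_1|+\operatorname{len}(v)+|v_n|$. This is the length of the path when it starts and ends at $0$. Let $K_n(\tau)=\{v:\operatorname{len}_0(v)\le\tau\}$. For a standard Gaussian vector $Z\in\mathbb R^n$, define
$$\omega_n(\tau)=\mathbb E\exp\Big(\max_{v\in K_n(\tau)}\big[\langle v,Z\rangle-\tfrac12\|v\|_2^2\big]\Big).$$

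**Proposition 11.** For every $\kappa\in(0,\rho)$ there are $n\ge1$ and $\tau>0$ such that $\log\omega_n(\tau)>\frac32(\kappa^2n\tau^2)^{1/3}$.

*Proof.* Fix $\kappa'\in(\kappa,\rho)$ and a large $\lambda$, to be chosen in Step 2. Within this proof, $\theta=\kappa'/\lambda$, $c=\cosh(\kappa')/\lambda$, and the minimum in $\Gamma$ is over $\mathbb R$. Define
$$\psi(p)=\begin{cases}\cosh(\theta p)&\text{if }|p|\le\lambda,\\ c|p|&\text{if }|p|\ge\lambda,\end{cases}\qquad\Phi(V)=\int_{\mathbb R}e^{-V}\psi(V').$$
Let $\phi_t(u)=u^2/2-Z_tu$. Put $U_0(u)=\lambda|u|$ and $U_t=\Gamma(U_{t-1}+\phi_t)$. Each $U_t$ is convex and $\lambda$-Lipschitz, and
$$U_n(u)=\min_{v\in\mathbb R^n}\Big[\sum_{t=1}^n\phi_t(v_t)+\lambda\big(|v_1|+\operatorname{len}(v)+|u-v_n|\big)\Big]. \tag{10}$$

*Step 1: movement leaves $\Phi$ unchanged.* The function $V=U_{t-1}+\phi_t$ is strongly convex. So there are points $\alpha\le\beta$ with $-\lambda\in\partial V(\alpha)$ and $\lambda\in\partial V(\beta)$. On $[\alpha,\beta]$ we have $\Gamma V=V$. On $(\beta,\infty)$ both functions have slope at least $\lambda$. There the two integrands are the derivatives of $-ce^{-V}$ and $-ce^{-\Gamma V}$, so both integrals equal $ce^{-V(\beta)}$. The same argument applies to the left of $\alpha$. Thus $\Phi(U_t)=\Phi(U_{t-1}+\phi_t)$.

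*Step 2: $\Phi$ grows in expectation.* For a standard Gaussian scalar $Z_t$, a shift of the mean gives
$$\mathbb E\big[e^{-\phi_t(u)}\psi(p+u-Z_t)\big]=\mathbb E\,\psi(p-Z_t).$$
Let $\Delta=\rho/\kappa'-1>0$. Since $\cosh(s)/s$ decreases on $(0,\rho]$, we have $\psi(p)\ge\cosh(\theta p)$ whenever $|p|\le(1+\Delta)\lambda$. For $|p|\le\lambda$, the symmetry of $Z_t$ therefore gives
$$\mathbb E\,\psi(p-Z_t)\ge\mathbb E\big[\cosh(\theta p-\theta Z_t)\mathbf 1_{|Z_t|\le\Delta\lambda}\big]=\gamma\,\psi(p),\qquad\gamma:=\mathbb E\big[\cosh(\theta Z_t)\mathbf 1_{|Z_t|\le\Delta\lambda}\big].$$
As $\lambda\to\infty$, the bound $\cosh s\ge1+s^2/2$ and Gaussian tail estimates give $\gamma\ge1+\kappa'^2/(2\lambda^2)-o(\lambda^{-2})$. Fix $\lambda$ so large that
$$\log\gamma>\frac{\kappa^2}{2\lambda^2}. \tag{11}$$
Applying the estimate with $p=U_{t-1}'(u)$, and using Step 1, we get $\mathbb E\,\Phi(U_n)\ge\gamma^n\Phi(U_0)=2c\gamma^n$.

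Let $A_n(u)=\mathbb E\,e^{-U_n(u)}$. Since $\psi(U_n')\le\cosh\kappa'=c\lambda$, it follows that
$$\int_{\mathbb R}A_n(u)\,du\ge\frac{2\gamma^n}{\lambda}. \tag{12}$$

*Step 3: returning to the origin.* The path length in (10) is at least $|u|$ and at least $\max_t|v_t|$. So it is at least $\frac12|u|+\frac1{2n}\sum_t|v_t|$. For $s>0$, direct integration gives
$$\mathbb E\exp\Big(\max_{v\in\mathbb R}\big[Z_tv-\tfrac12v^2-s|v|\big]\Big)=\mathbb E\,e^{(|Z_t|-s)_+^2/2}\le1+\frac1s .$$
Taking $s=\lambda/(2n)$, we obtain $A_n(u)\le e^{-\lambda|u|/2}(1+2n/\lambda)^n$. Hence the integral of $A_n$ over $|u|>n^2$ tends to zero. By (12), for all large $n$ there is a point $u$ with $A_n(u)\ge\gamma^n/(2\lambda n^2)$.

Join a path from $0$ to $u$ on the first $n$ rounds with a path from $u$ to $0$ on the next $n$ rounds. By independence and time reversal,
$$A_{2n}(0)\ge A_n(u)^2\ge\frac{\gamma^{2n}}{4\lambda^2n^4}. \tag{13}$$

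*Step 4: from a price to a budget.* Suppose the proposition fails. By (11), there is $\lambda'\in(0,\lambda)$ with $\log\gamma>\kappa^2/(2\lambda'^2)$. By (1), $\log\omega_{2n}(k)\le\lambda'k+\kappa^2n/\lambda'^2$ for all integers $k\ge1$. Split the paths in (10) according to which interval $[k-1,k]$ contains $\operatorname{len}_0(v)$. This gives
$$A_{2n}(0)\le\sum_{k\ge1}e^{-\lambda(k-1)}\omega_{2n}(k)\le e^{\kappa^2n/\lambda'^2}\sum_{k\ge1}e^{\lambda-(\lambda-\lambda')k}.$$
The last sum is finite and independent of $n$. This contradicts (13) for large $n$. ∎

### D.2 An adversary with binary outcomes

The next lemma is a square-loss version of Shtarkov's argument [17].

**Lemma 12.** Let $K\subset\mathbb R^m$ be compact. For $\zeta\in\{\pm1\}^m$, let $F(\zeta)=\max_{v\in K}[\langle v,\zeta\rangle-\frac12\|v\|_2^2]$. Let $Q_0$ be uniform on $\{\pm1\}^m$, and let $Q\propto e^FQ_0$. Every learner with real predictions satisfies
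$$\mathbb E_Q\Big[\sum_t\ell_{\zeta_t}(x_t)-\min_{v\in K}\sum_t\ell_{\zeta_t}(v_t)\Big]\ge\log\mathbb E_{Q_0}e^F .$$

*Proof.* The expression in brackets equals $F(\zeta)+\sum_t(\frac12x_t^2-x_t\zeta_t)$. Let $m_t=\mathbb E_Q[\zeta_t\mid\zeta_1,\dots,\zeta_{t-1}]$. The conditional expectation of the $t$-th summand is at least $-m_t^2/2$. By Pinsker's inequality and the chain rule,
$$\tfrac12\sum_t\mathbb E_Q\,m_t^2\le\mathrm{KL}(Q\,\|\,Q_0)=\mathbb E_QF-\log\mathbb E_{Q_0}e^F .$$
Combining the two bounds proves the lemma. ∎

### D.3 Proofs of Theorem 6 and Corollary 7

*Proof of Theorem 6.* Fix $\kappa\in(0,\rho)$ and $0<\eta<\frac12\min\{1,r\}$. Take $n$ and $\tau$ from Proposition 11, and put $L=\frac32(\kappa^2n\tau^2)^{1/3}$.

**Blocks.** For an integer $b$, form $K^{(b)}\subset\mathbb R^{nb}$ from $K_n(\tau)$ by dividing each coordinate by $\sqrt b$ and repeating it $b$ times. For this set, the function in Lemma 12 is
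$$F(\zeta)=\max_{v\in K_n(\tau)}\big[\langle v,S\rangle-\tfrac12\|v\|_2^2\big],$$
where $S_i$ is the sum of the $i$-th group of $b$ signs divided by $\sqrt b$. The right side is continuous in $S$. By the central limit theorem and Fatou's lemma for convergence in distribution, $\liminf_b\mathbb E_{Q_0}e^F\ge\omega_n(\tau)>e^L$. Choose $b_0$ such that every $b\ge b_0$ satisfies $\log\mathbb E_{Q_0}e^F\ge L$ and $\tau/\sqrt b\le\eta$.

Let $T_1=\lceil\eta T\rceil$ and $T_2=T-T_1$. If $P=0$, put $M=0$. Otherwise put
$$b=\Big\lceil\Big(\frac{T_2\tau}{nP}\Big)^{2/3}\Big\rceil,\qquad M=\Big\lfloor\frac{T_2}{nb}\Big\rfloor .$$
Suppose $T$ is large and $P/T$ is small, with thresholds depending only on $\kappa$ and $\eta$. Then $b\ge b_0$, and the ceiling increases $b$ by a factor of at most $1+\eta$. Hence
$$\frac{M\tau}{\sqrt b}\le P,\qquad ML\ge\frac{3}{2(1+\eta)}(\kappa^2T_2P^2)^{1/3}-L. \tag{14}$$

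**The adversary.** Draw a level $\xi$ with density $\eta^{-1}\cos^2(\pi\xi/(2\eta))$ on $[-\eta,\eta]$. The outcomes and the comparator are as follows.

1. In the first $T_1$ rounds, the outcomes are independent signs with mean $\xi$. The comparator plays $\xi$.
2. Next come $M$ blocks of $nb$ rounds. In each block, draw $\zeta$ from the law $Q$ of Lemma 12 for $K^{(b)}$, independently of everything else, and set $y_t=\xi+(1-\eta)\zeta_t$. The comparator plays $\xi+(1-\eta)v_t$, where $v\in K^{(b)}$ attains $F(\zeta)$.
3. In the remaining rounds, the outcome and the comparator both equal $\xi$.

The outcomes lie in $[-1,1]$, and the comparator lies in $[-2\eta,2\eta]\subseteq X$. Its path length is at most $P$, by (14).

**The regret.** The van Trees inequality [9] bounds the mean squared error of any estimator from below by $1/(I+I_0)$. Here $I$ bounds the Fisher information of the data, and $I_0$ is that of a smooth prior density vanishing at the ends of its support. Our prior has $I_0=\pi^2/\eta^2$, and $t-1$ signs have information at most $(t-1)/(1-\eta^2)$. So the expected regret in the first phase is
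$$\frac12\sum_{t\le T_1}\mathbb E(x_t-\xi)^2\ge\frac12\sum_{t\le T_1}\frac{1}{(t-1)/(1-\eta^2)+I_0}\ge\frac{1-\eta^2}{2}\log T-O_\eta(1).$$

In the second phase, $\ell_{y_t}(x)=(1-\eta)^2\,\ell_{\zeta_t}\big(\frac{x-\xi}{1-\eta}\big)$. Condition on $\xi$ and on all rounds before a given block. By Lemma 12, that block contributes at least $(1-\eta)^2L$. The third phase contributes a nonnegative amount.

By (14), the total expected regret is at least
$$\frac{1-\eta^2}{2}\log T+\frac{(1-\eta)^2}{1+\eta}\cdot\frac32(\kappa^2T_2P^2)^{1/3}-O_{\kappa,\eta}(1).$$
Choose $\kappa$ close to $\rho$ and $\eta$ small. Then choose $T_0$ large enough that the last term is absorbed by a small multiple of $\log T$. ∎

*Proof of Corollary 7.* The right side of (5) increases with $P$. Moreover $\log(1+a)\le a\le\sqrt{\Lambda(T,P)}$, and $\Lambda(T,P)\to\infty$. So Theorem 5 gives $R^*\le(1+o(1))\Lambda$, and Theorem 6 gives the reverse inequality.

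For the second claim, apply Theorem 6 with $P=\rho^2T/\lambda^3$. The overhead is at least the dynamic regret minus $\lambda P$. Its expectation is therefore at least $(1-o(1))\frac32\rho^2T/\lambda^2-\rho^2T/\lambda^2$. ∎

## E Proofs for strongly convex losses

*Proof of Theorem 8.* Write $\bar x=\mu x/\sigma$. This maps the box onto $[-r,r]^d$, where $r=\mu D/(2\sigma)$.

Let $f$ be an admissible loss, let $x$ be the point played, and let $g=\nabla f(x)$. Moving coordinate $i$ of $x$ to $D/2$ raises the $i$-th partial derivative by at least $\mu(D/2-x_i)$. Hence $g_i+\mu(D/2-x_i)\le G$, which says $g_i-\mu x_i\le\sigma$. Moving it to $-D/2$ gives $g_i-\mu x_i\ge-\sigma$. So
$$y_i:=(\mu x_i-g_i)/\sigma\in[-1,1].$$
For every $u$ in the box, strong convexity gives
$$f(x)-f(u)\le\langle g,x-u\rangle-\frac\mu2\|x-u\|_2^2=\frac{\sigma^2}{\mu}\sum_{i=1}^d\big[\ell_{y_i}(\bar x_i)-\ell_{y_i}(\bar u_i)\big].$$

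Run the learner of Theorem 5 in each coordinate, on the outcomes $y_i$. The rescaled path lengths of the coordinates sum to at most $\mu P/\sigma$. The right side of (5) is concave and increasing in the path length. So the total regret is at most $d\sigma^2/\mu$ times the right side of (5) at path length $\mu P/(\sigma d)$. This equals
$$(1+o(1))\,\frac{d\sigma^2}{\mu}\,\Lambda\Big(T,\frac{\mu P}{\sigma d}\Big),$$
which is the formula in the theorem.

For the lower bound, take $y\in[-1,1]^d$ and $f(x)=\frac{\sigma^2}{\mu}\sum_i\ell_{y_i}(\bar x_i)$. This loss is $\mu$-strongly convex, and $|\partial_if(x)|=|\mu x_i-\sigma y_i|\le G$ on the box. Run the adversary of Theorem 6 independently in each coordinate, with budget $\mu P/(\sigma d)$. For a given coordinate, the other coordinates act as independent randomness of the learner. The $d$ lower bounds therefore add up. ∎

## F Proofs for the logarithmic loss

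*Proof of Theorem 9.* In this appendix $\ell_y(u)=-\log q_u(y)$, and $C=\max_{u,y}|\ell_y'(u)|$. Under $q_u$, the variable $\ell_y'(u)$ has mean $0$ and variance $1$, and $\ell_y''(u)$ has mean $1$.

**Upper bound.** Define $W_t$ and $\Psi$ as in Section 2.3, with these losses. Lemma 10 and identity (8) use only Lipschitz continuity, so both still hold. The inequality $e^x\le1+x+\frac12x^2e^{|x|}$ gives
$$\sum_yq_u(y)\,e^{\pm\theta\ell_y'(u)}\le\exp\big(\tfrac12\theta^2e^{C\theta}\big).$$
Summing (8) over $y$, we get
$$\sum_y\Psi(W+\ell_y)\le\exp\big(\tfrac12\theta^2e^{C\theta}\big)\,\Psi(W).$$

Let the competitive policy announce $\hat q_t(y)\propto\Psi(W_{t-1}+\ell_y)$. By Lemma 10,
$$\Psi(W_t)\le\exp\big(\tfrac12\theta^2e^{C\theta}\big)\,\hat q_t(y_t)\,\Psi(W_{t-1}).$$
As in Section 4, this gives (4) with its middle term multiplied by $e^{C\theta}$.

Take the Bayes mixture of these policies, with the prices $\lambda_j$ and normalized weights $w_j$ of Appendix C. Its loss exceeds that of policy $j$ by at most $\log(1/w_j)$. So (9) holds with $j^2/2$ multiplied by $e^{Cj/\sqrt T}$. For the index chosen there,
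$$j/\sqrt T\le(\rho P/T)^{1/3}+T^{-1/2}\to0 .$$
The regret is therefore at most $(1+o(1))\Lambda(T,P)$.

**Lower bound.** Any learner defines a probability distribution on outcome sequences. Its worst-case regret is therefore at least $\log\mathcal S$, where
$$\mathcal S=\sum_{y_1,\dots,y_T}\ \max_{\operatorname{len}(u)\le P}\ \prod_tq_{u_t}(y_t)$$
is the Shtarkov sum [17]. Take $\kappa,\eta,n,\tau,L,T_1,T_2,b,M$ as in Appendix D.3. For $\xi\in[-r/2,r/2]$, define
$$B_b(\xi)=\sum_{y_1,\dots,y_{nb}}\max_{v\in K^{(b)}}\prod_tq_{\xi+v_t}(y_t),\qquad\mathcal S_1=\sum_{y_1,\dots,y_{T_1}}\max_{|\xi|\le r/2}\prod_tq_\xi(y_t).$$

Restrict to the following comparators. For the first $T_1$ rounds they play a level $\xi\in[-r/2,r/2]$ that maximizes the likelihood of those rounds. They then play $M$ blocks from $\xi+K^{(b)}$, and stay at $\xi$ afterwards. By (14), their path length is at most $P$. The sum over the blocks factorizes, so
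$$\mathcal S\ge\mathcal S_1\cdot\Big(\inf_{|\xi|\le r/2}B_b(\xi)\Big)^M. \tag{15}$$

We first bound $\mathcal S_1$. The Fisher information is positive, so some letter $y^*$ has $\partial_uq_u(y^*)\ne0$ at $u=0$. Hence there are $\Omega(\sqrt{T_1})$ levels $\xi$ whose values $q_\xi(y^*)$ are more than $2/\sqrt{T_1}$ apart. For each such level, Chebyshev's inequality shows that the frequency of $y^*$ is within $1/\sqrt{T_1}$ of $q_\xi(y^*)$ with $q_\xi$-probability at least $3/4$. These events are disjoint. So $\log\mathcal S_1\ge\frac12\log T-O(1)$, where the constant depends on $\eta$ and the family.

Next, $B_b(\xi)$ is the expectation under $q_\xi$ of the largest likelihood ratio. By Taylor's theorem and the uniform continuity of $\ell_y''$, the log-likelihood ratio of the path associated with $v\in K_n(\tau)$ is
$$\sum_{i=1}^n\big(v_iS_i-\tfrac12v_i^2H_i\big)+o(1)\qquad(b\to\infty),$$
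uniformly in $v$, $\xi$ and the outcomes. Here $S_i=-b^{-1/2}\sum\ell_{y_t}'(\xi)$ and $H_i=b^{-1}\sum\ell_{y_t}''(\xi)$, with sums over the $i$-th group of $b$ rounds.

The derivatives $\ell'_y$ and $\ell''_y$ are uniformly bounded. So along any sequence of levels $\xi_b$, Lindeberg's theorem shows that $S$ converges in distribution to a standard Gaussian vector, and each $H_i$ converges to $1$ in probability. Fatou's lemma gives
$$\liminf_{b\to\infty}\ \inf_{|\xi|\le r/2}B_b(\xi)\ge\omega_n(\tau)>e^L .$$

Since $P/T\to0$ forces $b\to\infty$ when $P>0$, we conclude from (14) and (15) that
$$\log\mathcal S\ge\tfrac12\log T+\frac{3}{2(1+\eta)}(\kappa^2T_2P^2)^{1/3}-O(1).$$
Letting $\kappa\uparrow\rho$ and $\eta\downarrow0$ completes the proof. ∎
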